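\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp Safeguards for the Distributed Spectral Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Distributed Spectral Gradient method (DSG) is a gradient tracking method in which every node computes its own step-size and projects it onto a safeguarding interval. The existing convergence theorem needs the endpoints of this interval to be small and almost equal. We remove the restriction on their ratio and give the admissible upper endpoint $\alpha^*$ in closed form. For convex $L$-smooth local costs with a strongly convex sum,
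$$\alpha^*=\frac{\min\{(1+\lambda_n)^2,\;4-(1+\lambda_2)^2\}}{2L},$$
where $\lambda_2$ and $\lambda_n$ are the extreme nontrivial eigenvalues of the weight matrix. A similar formula holds for strongly convex local costs. Below $\alpha^*$, every safeguarded rule converges R-linearly, at a rate governed by the network average of the step-sizes, even if the step-sizes are positive definite matrices. For this class of rules $\alpha^*$ is the exact threshold. When the first term attains the minimum, it is also exact for DSG itself. Finally, we show that the spectral rule can diverge with an upper safeguard of order $(1-\lambda_2)/L$, so the dependence on the spectral gap cannot be avoided.
\end{abstract}

\section{Introduction}

Let $n$ nodes of a connected network hold private cost functions $f_i:\R^d\to\R$, $i=1,\ldots,n$. By exchanging messages with their neighbors, they are to find the minimizer of
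\begin{equation}\label{objective}
f(y)=\sum_{i=1}^n f_i(y).
\end{equation}

Gradient tracking methods \cite{xu,harnessing,diging} solve this problem exactly with non-diminishing step-sizes. Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{dsg} combined gradient tracking with step-sizes of the Barzilai--Borwein type \cite{bb}. In their Distributed Spectral Gradient method (DSG), node $i$ uses at iteration $k$ the step-size $1/\sigma_i^k$, where $\sigma_i^k$ is a secant coefficient projected onto $[\smin,\smax]$. Theorem~4.1 of \cite{dsg} states that, for $\mu$-strongly convex and $L$-smooth local costs, some choice of the safeguards yields R-linear convergence. Its proof applies to arbitrary coefficients in the interval. It requires
\begin{equation}\label{old}
\frac{\smax}{\smin}<1+\frac{\mu}{L},\qquad \frac1{\smin}<\frac{1-\lambda_2}{\mu+L},
\end{equation}
and further smallness conditions. On an ill-conditioned problem this leaves almost no room for adaptation. On the other hand, the simulations reported in \cite{dsg} suggest that a very large $\smax$ and a network independent bound on $L/\smin$ are enough.

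Several related results are available. Malaspina, Jakoveti\'c and Kreji\'c \cite{mjk} extend the theorem of \cite{dsg} to time-varying networks, again with nearly equal safeguards. Step-sizes that differ across nodes but are constant in time are treated in \cite{xu,nosu} under a bound on their heterogeneity, and by Xin and Khan \cite{xinkhan} without such a bound. Barzilai--Borwein steps are combined with inner consensus loops in \cite{gao,hu}, and local quasi-Newton matrices with bounded eigenvalues are analyzed in \cite{zhang}. For their adaptive rule, Ghaderyan and Werner \cite{adgt} admit step-sizes of order $(1-\bl)^2\mu^2/L^3$, where $\bl=\max\{|\lambda_2|,|\lambda_n|\}$. These works give sufficient conditions, for several variants of the tracking recursion. More precise results are known for one constant step-size shared by all nodes. The roles of $\lambda_2$ and $\lambda_n$ are separated in \cite{koloskova,acs}, and step-sizes of order $\min\{1-\lambda_2,(1+\lambda_n)^2\}/L$ appear in \cite{acs}. Tian, Chai and Xu \cite{tian} find the optimal worst-case rate by a frequency domain argument.

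The aim of this paper is to determine how large the safeguarding interval may be. We prove R-linear convergence for every $\smax$ as soon as $1/\smin$ is below an explicit number $\alpha^*$ (Theorem~\ref{main}). This number does not depend on $n$ and stays bounded away from zero as $L/\mu\to\infty$. The theorem covers arbitrary local step-size matrices, and for that class $\alpha^*$ cannot be increased (Theorem~\ref{sharp}). One could still hope that the particular spectral formula tolerates a network independent safeguard. Theorem~\ref{spectral} shows that it does not, even if the weight matrix is positive semi-definite and $\smax$ is arbitrarily large.

In place of the small gain argument of \cite{dsg}, we prove a descent inequality for the tracking recursion in which the steps are arbitrary vectors. Its proof uses a multiplier of the Zames--Falb type \cite{zf}, a tool brought to optimization in \cite{lrp}. The passage to a linear rate uses the available storage function of Willems \cite{willems}.

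Section~2 contains the assumptions, the method and the definition of $\alpha^*$. The descent inequality is derived in Section~3 and the convergence theorem in Section~4. Divergence examples are constructed in Section~5, and Section~6 concludes.

\section{Model and preliminaries}

We state the assumptions in Subsection~2.1, recall DSG in Subsection~2.2, and introduce the threshold in Subsection~2.3.

\subsection{Optimization and network models}

\noindent{\bf Assumption A1.} The functions $f_i$ are twice continuously differentiable. There are constants $0\le\mu\le L$ and $m>0$ such that, for all $y\in\R^d$ and all $i$,
$$\mu I\preceq\nabla^2f_i(y)\preceq LI,\qquad \tfrac1n\nabla^2f(y)\succeq mI.$$

The setting of \cite{dsg} is $\mu>0$, where one can take $m=\mu$. Let $y^*$ be the minimizer of \eqref{objective} and $x^*=\1\otimes y^*$. For $x\in\R^{nd}$ with blocks $x_i\in\R^d$, let $F(x)=\sum_if_i(x_i)$.

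\medskip
\noindent{\bf Assumption A2.} The network is a connected, undirected, simple graph with $n\ge2$ nodes.

\medskip
\noindent{\bf Assumption A3.} The matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, with a positive diagonal. For $i\ne j$, $w_{ij}>0$ if and only if $\{i,j\}$ is an edge.

\medskip
The eigenvalues of $W$ satisfy $1=\lambda_1>\lambda_2\ge\ldots\ge\lambda_n>-1$. Put
$$\gamma=1-\lambda_2,\quad \nu=1+\lambda_n,\quad \bl=1-\min\{\gamma,\nu\},\quad \tau=\frac1{1-\bl},$$
and note that $\gamma+\nu\le2$. Let $J=\1\1^T/n$, $\cW=W\otimes I$ and $\cJ=J\otimes I$. For $x\in\R^{nd}$ we write $\bx=\frac1n\sum_ix_i$ and $\tx=x-\cJ x$, so that $\|\cW\tx\|\le\bl\|\tx\|$. Finally, let
$$c=\frac{L+\mu}2,\qquad \rho=\frac{L-\mu}2.$$
We use two standard inequalities in the following form.

\begin{lemma}\label{interp}
Suppose that A1 holds with $\mu<L$. For $x,x'\in\R^{nd}$ let $s=x'-x$ and $r=\nabla F(x')-\nabla F(x)-cs$. Then $\|r\|\le\rho\|s\|$ and
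\begin{equation}\label{trap}
F(x')-F(x)\le\tfrac12\ip{\nabla F(x)+\nabla F(x')}{s}+\frac{\rho^2\|s\|^2-\|r\|^2}{4\rho}.
\end{equation}
\end{lemma}

{\bf Proof.} The first claim follows from $\|\nabla^2F-cI\|\le\rho$. The function $G=F-\frac\mu2\|\cdot\|^2$ is convex and $2\rho$-smooth, and $\nabla G(x')-\nabla G(x)=r+\rho s$. Hence \cite[Theorem~2.1.5]{nesterov}
$$G(x')-G(x)\le\ip{\nabla G(x')}{s}-\frac{\|r+\rho s\|^2}{4\rho}.$$
Expanding the square gives \eqref{trap} with $G$ in place of $F$ and the same $r$. Restoring the quadratic term adds $\frac\mu2\ip{x+x'}{s}$ to both sides. $\Box$

\subsection{The distributed spectral gradient method}

Consider the iteration
\begin{equation}\label{gt}
x^{k+1}=\cW x^k-D_ku^k,\qquad u^{k+1}=\cW u^k+\nabla F(x^{k+1})-\nabla F(x^k),
\end{equation}
with arbitrary $x^0$ and $u^0=\nabla F(x^0)$. Here $D_k=\diag(D_1^k,\ldots,D_n^k)$, and the \emph{step-size matrices} $D_i^k\in\R^{d\times d}$ are symmetric and positive semi-definite. They may depend on the iterates in any way. By induction, $\cJ u^k=\cJ\nabla F(x^k)$. Throughout,
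$$s^k=x^{k+1}-x^k,\qquad y^k=\nabla F(x^{k+1})-\nabla F(x^k).$$

DSG is the case $D_i^k=(\sigma_i^k)^{-1}I$, where $\sigma_i^0\in[\smin,\smax]$ and
\begin{equation}\label{rule}
\sigma_i^{k+1}=\mathcal{P}\Big\{\frac{\ip{s_i^k}{y_i^k}}{\|s_i^k\|^2}+\sigma_i^k\sum_{j=1}^nw_{ij}\Big(1-\frac{\ip{s_i^k}{s_j^k}}{\|s_i^k\|^2}\Big)\Big\}.
\end{equation}
Here $\mathcal P$ is the projection onto $[\smin,\smax]$. Rule \eqref{rule} solves the least squares problem posed in Section~3.2 of \cite{dsg}, and it is stated in this form in \cite{mjk}. The formula displayed as (17) in the January 2019 version of \cite{dsg} is different:
\begin{equation}\label{rule2}
\sigma_i^{k+1}=\mathcal{P}\Big\{\frac{\ip{s_i^k}{y_i^k}}{\|s_i^k\|^2}+\sum_{j=1}^nw_{ij}\Big(1-\frac{\ip{s_i^k}{y_j^k}}{\|s_i^k\|^2}\Big)\Big\}.
\end{equation}
Our convergence results cover both. If $s_i^k=0$, we set $\sigma_i^{k+1}=\smin$.

\subsection{The safeguarding threshold}

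Let $\alpha_0$ be the positive solution of $p(\alpha)=1$, where
$$p(\alpha)=\frac{\rho^2\alpha^2}{\gamma^2}+\frac{c\alpha}2+\frac{\gamma^2}{16},$$
and define
\begin{equation}\label{threshold}
\alpha^*=\min\Big\{\frac{\nu^2}{2L},\;\alpha_0\Big\},\qquad \beta=\frac1{\alpha^*}.
\end{equation}
If $\mu=0$, then $p(\alpha)=(\frac{L\alpha}{2\gamma}+\frac\gamma4)^2$, and $\alpha^*$ equals
\begin{equation}\label{simple}
\alpha^\circ=\frac{\min\{\nu^2,\gamma(4-\gamma)\}}{2L}=\frac{\min\{(1+\lambda_n)^2,\,4-(1+\lambda_2)^2\}}{2L}.
\end{equation}
Since $\gamma+\nu\le2$, we have
\begin{equation}\label{aux}
\frac{L\alpha}2+\frac{\gamma^2}{16}\le\frac{\nu^2}4+\frac{\gamma^2}{16}<1\qquad\mbox{for }\alpha\le\frac{\nu^2}{2L}.
\end{equation}
The number $p(\alpha^\circ)$ is a convex function of $\mu\in[0,L]$. It is at most one at $\mu=0$, and also at $\mu=L$ by \eqref{aux}. Therefore $\alpha^*\ge\alpha^\circ$ for every $\mu$.

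\section{A descent inequality for gradient tracking}

For an $L$-smooth function $\phi$, a step $-q$ decreases $\phi$ by at least $\ip{q}{\nabla\phi}-\frac L2\|q\|^2$. We show that gradient tracking has the same property after summation over the iterations, with $u^k$ in place of the gradient and $\beta$ in place of $L/2$.

\subsection{A scalar inequality}

Assume in this subsection that $\mu<L$, and let $\xi=\min\{\rho,\beta\gamma^2/4\}$. Then
\begin{equation}\label{three}
\beta\nu^2\ge2L,\qquad \beta\gamma^2\ge4\xi,\qquad \beta\ge\frac c2+\frac{\rho^2}{4\xi}+\frac\xi4.
\end{equation}
Indeed, the last right-hand side equals $L/2\le\beta$ if $\xi=\rho$, and it equals $\beta p(\alpha^*)\le\beta$ otherwise. For complex $z$ with $|z|=1$, $z\ne1$, define
$$\chi_\lambda(z)=\frac1{\bar z-1}\Big(\frac{\bar z-\lambda}{z-\lambda}+\frac{1+\bar z}2\Big),\qquad t(z)=\frac{|z-1|^2}{16\rho}+\frac{|z+1|^2}{16\xi}.$$
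In particular, $\chi_1=-1/2$.

\begin{lemma}\label{scalar}
For all such $z$ and all $\lambda\in[\lambda_n,\lambda_2]\cup\{1\}$,
$$-c\re\chi_\lambda+\rho^2t+\frac{|\chi_\lambda|^2}{4t}\le\beta\,\frac{|z-\lambda|^2}{|z-1|^2}.$$
\end{lemma}

{\bf Proof.} Write $z=(C+\ii)/(C-\ii)$ with $C\in\R$, and put
$$a=1-\lambda,\quad b=1+\lambda,\quad S=C^2,\quad Y=aS,\quad N=b^2+aY.$$
Using $a+b=2$, we get $\chi_\lambda=(2Y-b-\ii aC)/(2(b-\ii aC))$ and
\begin{equation}\label{formulas}
\frac{|z-\lambda|^2}{|z-1|^2}=\frac N4,\qquad \re\chi_\lambda=-\frac12+\frac{2Y}N,\qquad |\chi_\lambda|^2=\frac14+\frac{Y(Y-b)}N,
\end{equation}
as well as
\begin{equation}\label{ident}
(1+S)N=(Y-b)^2+4S,\qquad Y(2+b-Y)=N-(Y-b)^2.
\end{equation}
Moreover, $4t=(\rho^{-1}+S\xi^{-1})/(1+S)$. The inequality between the harmonic and arithmetic means gives $1/(4t)\le(\rho+\xi S)/(1+S)$.

Let $\Delta$ be the right-hand side of the claimed inequality minus its left-hand side. The relations above yield
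\begin{align*}
(1+S)\Delta\ge{}&S\Big(\beta-\frac c2-\frac{\rho^2}{4\xi}-\frac\xi4\Big)+\frac\beta4(Y-b)^2-\frac L2\\
&+\frac YN\big[2c(1+S)-(\rho+\xi S)(Y-b)\big].
\end{align*}
The first term is nonnegative by \eqref{three}. Also,
$$2c(1+S)-\rho(Y-b)=\frac L2(2+2S+b-Y)+\frac\mu2(2+2S-b+Y),$$
where the last term is nonnegative. We drop these two terms, multiply by $N$, and use the second identity in \eqref{ident}. This gives
$$N(1+S)\Delta\ge\Big(\frac{\beta N}4-\frac L2\Big)(Y-b)^2+LSY-\xi SY(Y-b).$$
Since $b\ge\nu$, \eqref{three} implies $\beta N/4-L/2\ge\beta a^2S/4$. If $\lambda=1$, then $Y=0$ and the claim follows. Otherwise $a\ge\gamma$, so $\beta a^2/4\ge\xi$ and
$$N(1+S)\Delta\ge S\big[\xi(Y-b)^2+LY-\xi Y(Y-b)\big]=S\big[\xi b^2+(L-\xi b)Y\big].$$
This is nonnegative because $\xi b\le2\rho\le L$. $\Box$

\subsection{Descent along arbitrary steps}

\begin{lemma}\label{descent}
Suppose that A1--A3 hold. Let $x^0=\cJ x^0$ and $u^0=\cJ\nabla F(x^0)$. For arbitrary vectors $q^k\in\R^{nd}$, let
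\begin{equation}\label{open}
x^{k+1}=\cW x^k-q^k,\qquad u^{k+1}=\cW u^k+\nabla F(x^{k+1})-\nabla F(x^k).
\end{equation}
Then, for every $K\ge0$,
$$f(\bx^K)\le f(\bx^0)-\sum_{k=0}^{K-1}\big(\ip{q^k}{u^k}-\beta\|q^k\|^2\big).$$
\end{lemma}

{\bf Proof.} Assumption A1 persists when $\mu$ is decreased, and $\beta$ is continuous in $\mu$. So we may assume $\mu<L$. Set $q^k=0$ for $k\ge K$ and for $k<0$, and set $(x^k,u^k)=(x^0,u^0)$ for $k<0$. Then \eqref{open} holds for all integers $k$, and $x^k\to\1\otimes\bx^K$. Let $g^k=\nabla F(x^k)$ and $r^k=y^k-cs^k$. The sequences $s^k,y^k,r^k,\tx^k,\tu^k$ vanish for $k<0$ and decay geometrically as $k\to\infty$. For such a sequence we write $\hat s(z)=\sum_ks^kz^{-k}$, and $\oint$ denotes the mean over the unit circle.

Sum \eqref{trap} over the pairs $(x^k,x^{k+1})$, and add to the right-hand side
$$\Big(\frac1{16\xi}-\frac1{16\rho}\Big)\sum_k\big(\rho^2\|s^k+s^{k+1}\|^2-\|r^k+r^{k+1}\|^2\big).$$
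This quantity is nonnegative by Lemma~\ref{interp} applied to the pairs $(x^k,x^{k+2})$. Parseval's identity and $|z-1|^2+|z+1|^2=4$ give
\begin{equation}\label{sum1}
f(\bx^K)-f(\bx^0)\le\frac12\sum_k\ip{g^k+g^{k+1}}{s^k}+\oint t\,\big(\rho^2\|\hat s\|^2-\|\hat r\|^2\big).
\end{equation}

Expand all vectors in a real orthonormal eigenbasis of $\cW$. Fix one coordinate, with eigenvalue $\lambda$, and keep the same letters for the resulting scalar sequences. We claim that
\begin{equation}\label{sum2}
\sum_k\Big(q^ku^k+\frac12(g^k+g^{k+1})s^k\Big)=-\oint\re\big(\chi_\lambda\,\hat y\,\overline{\hat s}\big).
\end{equation}
If $\lambda=1$, then $q^k=-s^k$ and $u^k=g^k$, and both sides equal $\frac12\sum_ky^ks^k$. If $\lambda\ne1$, then $x^k$ and $u^k$ are summable and $g^k$ is bounded. Summation by parts gives $\sum_k(g^k+g^{k+1})s^k=-\sum_ky^k(x^k+x^{k+1})$. Now \eqref{sum2} follows from Parseval's identity and
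$$\hat s=(z-1)\hat x,\qquad \hat q=-(z-\lambda)\hat x,\qquad \hat u=\hat y/(z-\lambda).$$

In both cases $|\hat q|=|z-\lambda||\hat s|/|z-1|$. Since $\hat y=c\hat s+\hat r$, Young's inequality and Lemma~\ref{scalar} imply
$$-\re\big(\chi_\lambda\hat y\overline{\hat s}\big)+t\big(\rho^2|\hat s|^2-|\hat r|^2\big)\le\Big(-c\re\chi_\lambda+\rho^2t+\frac{|\chi_\lambda|^2}{4t}\Big)|\hat s|^2\le\beta|\hat q|^2.$$
Add $\sum_k\ip{q^k}{u^k}$ to both sides of \eqref{sum1}, and apply \eqref{sum2} and the last bound in every coordinate. The right-hand side is then at most $\beta\sum_k\|q^k\|^2$. $\Box$

\section{Convergence results}

We return to the iteration \eqref{gt}. Denote by $\bar d_k$ the smallest eigenvalue of $\frac1n\sum_iD_i^k$. For scalar step-sizes, this is their average over the network. The main result is the following.

\begin{te}\label{main}
Suppose that A1--A3 hold and that $0\preceq D_i^k\preceq\alpha I$ for all $i$ and $k$, where $0<\alpha<\alpha^*$. Let
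$$\eta=1-\frac\alpha{\alpha^*},\qquad \omega=\frac{4\alpha L\tau}\nu,\qquad \theta=\frac{\eta^2}{6(1+\omega)^3}.$$
Then the iterates \eqref{gt} satisfy
$$\|x^k-x^*\|^2\le C_0\prod_{j=0}^{k-1}\big(1-\theta m\bar d_j\big),\qquad k=0,1,\ldots,$$
where $C_0$ depends only on the costs, $W$, $\alpha$ and $x^0$. In particular, $x^k\to x^*$ if $\sum_k\bar d_k=\infty$, and the convergence is R-linear if $\inf_k\bar d_k>0$.
\end{te}

{\bf Proof.} Put $q^k=D_ku^k$ and $p_k=\ip{q^k}{u^k}\ge0$. Since $D_k^2\preceq\alpha D_k$,
\begin{equation}\label{sector}
\|q^k\|^2\le\alpha p_k.
\end{equation}
Let $\ell=4L/\nu$, so that $\omega=\alpha\tau\ell$, and define
\begin{gather*}
\Phi_k=f(\bx^k)-f(y^*),\qquad X_k=\ip{x^k}{(I-\cW^2)x^k},\\
E_k=\|\tu^k\|^2+\ell^2\|\tx^k\|^2+\frac{\tau\ell^2}4X_k.
\end{gather*}

\emph{Step 1: descent from an arbitrary state.} We show that
\begin{equation}\label{restart}
\Phi_K+\frac\eta2\sum_{k=j}^{K-1}p_k\le\Phi_j+\frac{\alpha\tau}\eta E_j,\qquad K\ge j\ge0.
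\end{equation}
The only property of $(x^j,u^j)$ that we use is $\cJ u^j=\cJ\nabla F(x^j)$, so we may take $j=0$. Let $(\check x^k,\check u^k)$ solve \eqref{open} with the same $q^k$, starting from $\check x^0=\cJ x^0$ and $\check u^0=\cJ\nabla F(\check x^0)$. Then $x^k-\check x^k=\cW^k\tx^0$. Hence $x^k$ and $\check x^k$ have the same average, and $\delta^k=\nabla F(x^k)-\nabla F(\check x^k)$ satisfies $\|\delta^k\|\le L\bl^k\|\tx^0\|$. Furthermore,
$$u^k-\check u^k=\cW^k\big(\tu^0-(I-\cJ)\delta^0\big)+v^k,$$
where $v^0=\delta^0$ and $v^{k+1}=\cW v^k+\delta^{k+1}-\delta^k$. The sequence $v^k$ decays geometrically, because $\cJ v^k=\cJ\delta^k$, and $\hat v=(z-1)(zI-\cW)^{-1}\hat\delta$. The first identity in \eqref{formulas} and $N\ge\nu^2$ give $\|\hat v\|\le(2/\nu)\|\hat\delta\|$. As $\sum_k\bl^{2k}\le\tau$, we obtain
$$\Big(\sum_{k\ge0}\|u^k-\check u^k\|^2\Big)^{1/2}\le\sqrt\tau\Big(\|\tu^0\|+L\|\tx^0\|+\frac{2L}\nu\|\tx^0\|\Big)\le\sqrt{2\tau E_0}.$$
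Let $P=\sum_{k<K}p_k$. Lemma~\ref{descent} for $(\check x^k,\check u^k)$, the Cauchy--Schwarz inequality and \eqref{sector} yield
$$\Phi_K\le\Phi_0-P+\alpha\beta P+\sqrt{2\alpha\tau PE_0}\le\Phi_0-\frac\eta2P+\frac{\alpha\tau}\eta E_0.$$

\emph{Step 2: the disagreement.} For $\lambda\in[0,1)$ and real $a,b$ we have $(\lambda a+b)^2\le\lambda a^2+b^2/(1-\lambda)$. Therefore
\begin{gather*}
\|\tx^{k+1}\|^2\le\bl\|\tx^k\|^2+\tau\|q^k\|^2,\qquad \|\tu^{k+1}\|^2\le\bl\|\tu^k\|^2+\tau L^2\|s^k\|^2,\\
X_{k+1}\le\bl X_k+2\|q^k\|^2.
\end{gather*}
The third bound is obtained in each eigen-coordinate, with $\lambda=|\lambda_i|$, after multiplication by $1-\lambda_i^2$. Next, squaring the identity $-2q^k=(I+\cW)s^k+(I-\cW)(x^k+x^{k+1})$ gives $4\|q^k\|^2\ge\nu^2\|s^k\|^2+2(X_{k+1}-X_k)$. Hence
$$\frac{\nu^2}4\|s^k\|^2+X_{k+1}\le\|q^k\|^2+\frac{X_k+X_{k+1}}2\le\frac{1+\bl}2X_k+2\|q^k\|^2.$$
Since $\tau L^2=\frac{\tau\ell^2}4\cdot\frac{\nu^2}4$, these inequalities and \eqref{sector} combine to
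\begin{equation}\label{Erec}
E_{k+1}\le\Big(1-\frac1{2\tau}\Big)E_k+\frac32\alpha\tau\ell^2p_k.
\end{equation}

\emph{Step 3: the average step-size.} Let $G^k=\cJ\nabla F(\cJ x^k)=\frac1n\1\otimes\nabla f(\bx^k)$. As $f$ is $nm$-strongly convex,
$$\ip{G^k}{D_kG^k}\ge\frac{\bar d_k}n\|\nabla f(\bx^k)\|^2\ge2m\bar d_k\Phi_k.$$
We also have $\|u^k-G^k\|^2\le\|\tu^k\|^2+L^2\|\tx^k\|^2\le E_k$, and so $\ip{G^k}{D_kG^k}\le2p_k+2\alpha E_k$. Thus
\begin{equation}\label{avg}
m\bar d_k\Phi_k\le p_k+\alpha E_k.
\end{equation}

\emph{Step 4: contraction.} Let $\Psi_j$ be the supremum over $K\ge j$ of the left-hand side of \eqref{restart}. Then
$$\Phi_j\le\Psi_j\le\Phi_j+\frac{\alpha\tau}\eta E_j,\qquad \Psi_{j+1}\le\Psi_j-\frac\eta2p_j.$$
Define $V_k=\Psi_k+AE_k$ with $A=\eta\alpha\tau/(6\omega^2)$. By \eqref{Erec},
$$V_k-V_{k+1}\ge\frac\eta4p_k+\frac{\eta}{12\omega^2}\,\alpha E_k.$$
By \eqref{avg}, $m\bar d_k\le L\alpha$ and $\alpha L\tau\le\omega/2$,
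$$m\bar d_kV_k\le p_k+\Big(1+\frac\omega{2\eta}+\frac\eta{12\omega}\Big)\alpha E_k.$$
Now $\theta\le\eta/4$ and $12\eta\omega^2+6\omega^3+\eta^2\omega\le6(1+\omega)^3$. Comparing the last two displays term by term gives $V_{k+1}\le(1-\theta m\bar d_k)V_k$. The factors are positive because $L\alpha<2$. It remains to observe that
$$\|x^k-x^*\|^2\le\frac2m\Phi_k+\frac{E_k}{\ell^2}\le\max\Big\{\frac2m,\frac1{A\ell^2}\Big\}V_k$$
and $V_0\le\Phi_0+(\alpha\tau/\eta+A)E_0$. $\Box$

\begin{cor}\label{cordsg}
Suppose that A1--A3 hold and $1/\smin<\alpha^*$. Then DSG with rule \eqref{rule} or \eqref{rule2} converges R-linearly to $x^*$ for every finite $\smax\ge\smin$. With rule \eqref{rule2}, the rate is bounded independently of $\smax$, and $\smax=\infty$ is allowed.
\end{cor}

{\bf Proof.} The first claim follows from $\bar d_k\ge1/\smax$. For the second, let $i$ maximize $\|s_i^k\|$. If $s_i^k=0$, then $\sigma_i^{k+1}=\smin$. Otherwise $\|y_j^k\|\le L\|s_i^k\|$ for all $j$, so the argument of $\mathcal P$ in \eqref{rule2} is at most $1+2L$. In both cases $\bar d_{k+1}\ge1/(n\max\{\smin,1+2L\})$. $\Box$

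\medskip
Thus \eqref{old} and the further conditions of \cite{dsg} can be replaced by the single inequality $1/\smin<\alpha^\circ$, which does not involve $\mu$, $n$ or $\smax$. As an illustration, let $W\succeq0$ and $\alpha=\alpha^\circ/2$. Then $\gamma/(4L)\le\alpha\le\gamma/L$, $\eta\ge1/2$ and $\omega\le4$, so $\theta\ge1/3000$. If the average step-size is at least a fixed fraction of $\alpha$, then $O(\frac L{m\gamma}\log\frac{C_0}\varepsilon)$ iterations give $\|x^k-x^*\|^2\le\varepsilon$. This remains true if some nodes use zero step-sizes.

\section{Divergence examples}

All examples are quadratic. Let $H=\diag(h_1,\ldots,h_n)$, and suppose that $x^k,u^k$ satisfy \eqref{gt} with $y_i^k=h_is_i^k$, and that $\sum_iu_i^0=\sum_ih_ix_i^0$. These sequences are then the iterates of the method, with $u^0=\nabla F(x^0)$, for the costs
\begin{equation}\label{quad}
f_i(y)=\frac{h_i}2\|y\|^2+\ip{u_i^0-h_ix_i^0}{y},
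\end{equation}
whose sum is minimized at zero. When $d=2$, we identify $\R^2$ with $\mathbb C$. Divergence means $\|x^k\|\to\infty$.

\subsection{Sharpness of the threshold}

Parts (a) and (b) of the next theorem show that $\alpha^*$ cannot be replaced in Theorem~\ref{main} by any larger number that is valid for all weight matrices with nontrivial eigenvalues in $[\lambda_n,\lambda_2]$.

\begin{te}\label{sharp}
Let $W$ satisfy A2--A3, and let $0\le\mu\le L$, $L>0$.
\begin{itemize}
\item[(a)] If $\smin\le\smax<2L/\nu^2$, then DSG with this $W$ and either rule diverges for some costs satisfying A1 and some initialization.
\item[(b)] Suppose that $\alpha_0<\nu^2/(2L)$ and $\alpha>\alpha_0$. Then \eqref{gt} diverges for the weight matrix $\lambda_2I+\gamma J$ of a suitable order, some costs on $\R^2$ satisfying A1, and some step-size matrices with $\varepsilon I\preceq D_i^k\preceq\alpha I$, where $\varepsilon>0$.
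\item[(c)] Suppose that $\gamma(4-\gamma)<\nu^2$ and $\alpha\ge4\alpha^\circ$. If $\mu/L$ is small enough, then \eqref{gt} diverges for the matrix $\lambda_2I+\gamma J$ of order two, some costs satisfying A1, and two constant scalar step-sizes in $(0,\alpha]$.
\end{itemize}
\end{te}

{\bf Proof.} (a) This is the familiar instability of a common step-size; compare \cite{tian}. Take $d=1$, $H=LI$ and $Wv=\lambda_nv$, $v\ne0$. Suppose that $s^k$ is a nonzero multiple of $v$. At the nodes with $v_i\neq0$, rule \eqref{rule} maps $\sigma$ to $\mathcal P\{L+(1-\lambda_n)\sigma\}$, and rule \eqref{rule2} maps it to $\mathcal P\{1+(1-\lambda_n)L\}$. Each map has a fixed point $\sigma\in[\smin,\smax]$, which we use as the initial coefficient. The polynomial $(z-\lambda_n)^2+(L/\sigma)(z-1)$ is negative at $-1$, so it has a root $z<-1$. Then $x^k=z^kv$ and $u^k=-\sigma(z-\lambda_n)z^kv$ form a DSG trajectory for \eqref{quad}. At the nodes with $v_i=0$ we have $u_i^k=0$, so their coefficients are irrelevant.

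(b) Since $\alpha^\circ\le\alpha_0<\nu^2/(2L)$, we have $\gamma(4-\gamma)<\nu^2\le(2-\gamma)^2$. Hence $\gamma<1$, and $\lambda_2I+\gamma J$ is an admissible weight matrix. We denote it by $W$ from now on. We may assume $\alpha\le\nu^2/(2L)$. Then $\gamma^2<4\alpha\rho$, since otherwise $p(\alpha)\le L\alpha/2+\gamma^2/16<1$ by \eqref{aux}.

Take $h_i\in\{\mu,L\}$, with mean $\bar h$ and variance $\varsigma=\rho^2-(\bar h-c)^2$. At $\bar h=c+\gamma^2/(4\alpha)\in(\mu,L)$, the expression $\alpha\bar h/2+\alpha^2\varsigma/\gamma^2$ equals $p(\alpha)>1$. We can therefore choose $n$ and the $h_i$ so that
\begin{equation}\label{positive}
\bar R:=\frac{\bar h}2+\frac{\alpha\varsigma}{\gamma^2}-\frac1\alpha>0.
\end{equation}
Define real vectors by $\tilde h=H\1-\bar h\1$ and
$$a=\1-\frac\alpha\gamma\tilde h,\quad b=\frac{\tilde h}\gamma-\frac{\alpha\varsigma}{\gamma^2}\1,\quad R_i=\frac{\bar ha_i}2-a_ib_i-\frac{a_i^2}\alpha,\quad w_i=\frac{\bar R-R_i}{\bar h}.$$
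The means of $a_i$, $a_ib_i$ and $a_i^2$ are $1$, $-2\alpha\varsigma/\gamma^2$ and $1+\alpha^2\varsigma/\gamma^2$. So the mean of $R_i$ is $\bar R$, and $\1^Tw=0$.

For small $\varphi>0$ let $\zeta=\ii\varphi-\varphi^2/2$ and $z=1+\zeta$. Then $|z|^2=1+\varphi^4/4>1$. Put
$$q=-\zeta a+\varphi^2w,\qquad x=-(zI-W)^{-1}q,\qquad u=\zeta(zI-W)^{-1}Hx.$$
From $(zI-W)^{-1}=J/\zeta+(I-J)/(\zeta+\gamma)$ we obtain $Ju=JHx$ and
$$x=\1-\frac{\zeta\alpha}{\gamma^2}\tilde h+O(\varphi^2),\qquad u=\bar h\1+\zeta b+O(\varphi^2).$$
Consequently, for every $i$,
$$\re(\overline{q_i}u_i)-\frac{|q_i|^2}\alpha=\varphi^2(R_i+\bar hw_i)+O(\varphi^3)=\varphi^2\bar R+O(\varphi^3).$$
By \eqref{positive}, we can fix $\varphi$ so that all these numbers are positive. Regard $q_i,u_i$ as vectors in $\R^2$ and let
$$D_i=\frac{q_iq_i^T}{q_i^Tu_i}+\varepsilon'\Big(I-\frac{u_iu_i^T}{\|u_i\|^2}\Big).$$
Then $D_iu_i=q_i$, and $0\prec D_i\preceq\alpha I$ for small $\varepsilon'>0$. Let $D_i^k=O^kD_iO^{-k}$, where $O$ is the rotation by $\arg z$. The sequences $x^k=z^kx$, $u^k=z^ku$ solve \eqref{gt} for the costs \eqref{quad}, and they diverge.

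(c) As in (b), $\lambda_2>0$. First take $H=\diag(0,L)$ and the step-sizes $(\alpha,0)$. Elimination in the equations $(zI-W)x=-\diag(\alpha,0)u$ and $(zI-W)u=(z-1)Hx$ shows that the roots $z_1,z_2,z_3$ of
$$(z-1)(z-\lambda_2)^2+g=0,\qquad g=\alpha L\gamma^2/4,$$
are eigenvalues of the iteration. Vieta's formulas give
$$\prod_{i<j}(1-z_iz_j)=\gamma^3(2-\gamma)-g(1+2\lambda_2\gamma)-g^2.$$
This is negative, because $g\ge\gamma^3(2-\gamma/2)$. For a real cubic with all roots in the closed unit disk the product is nonnegative. Hence some eigenvalue has modulus larger than one, and this persists when the two zero entries are replaced by small positive numbers. The corresponding eigenvector has $x\neq0$ and $\1^Tu=\1^THx$, so \eqref{quad} applies with $d=2$. $\Box$

\subsection{Divergence of the spectral rule}

The step-sizes in parts (b) and (c) were chosen freely. We now show that rule \eqref{rule} can itself generate a destabilizing sequence when $1/\smin$ is a fixed multiple of $\gamma/L$. The idea is to replace the two nodes of part (c) by two clusters. In one cluster, a wave on a cycle of four nodes makes the increments of the remaining nodes alternate in sign. This keeps their coefficients at $\smax$.

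\begin{te}\label{spectral}
There are absolute constants $M,\Gamma,\kappa,\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0)$ there is a positive semi-definite matrix $W$ of order $2M$, satisfying A2--A3 with $1-\lambda_2=\gamma$, such that, whenever
$$\frac1{\smin}=\frac{\Gamma\gamma}L,\qquad M\smin\le\smax<\infty,$$
DSG with rule \eqref{rule} diverges for some quadratic costs on $\R^2$ satisfying A1 with $\mu=L/\kappa$, some $x^0$, and some $\sigma_i^0\in[\smin,\smax]$.
\end{te}

{\bf Proof.} Multiplying the costs and all coefficients by the same positive number does not change $x^k$. We may thus assume $\smin=1$ and $L=\Gamma\gamma$. Let $M$ be a large even integer, $\Gamma=M^2/200$ and $\varepsilon=M^{-1/4}$.

\emph{Step 1: the construction.} There are two clusters, $A$ and $B$, with $M$ nodes each. The nodes of $B$ are numbered $0,\ldots,M-1$, with unit vectors $e_i$. Nodes $0,1,2,3$ form a cycle, and the other nodes of $B$ are called outer. We define two matrices on $B$. The matrix $W_r$ has diagonal entries $1/2$ and edge weights $1/4$ on the cycle, and it is the identity on the outer nodes. The matrix $W_p$ averages over the nodes of equal parity. Let
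$$W_B=(1-\varepsilon)W_r+\varepsilon W_p,\quad W_0=\diag(\1\1^T/M,\,W_B),\quad W=(1-\gamma)W_0+\gamma J.$$
Let $\cC$ be the space of vectors that are constant on each cluster. The matrix $W_0$ is positive semi-definite, is the identity on $\cC$, and has norm less than one on $\cC^\perp$. So $W$ has the stated properties, on the complete graph.

Let $Q$ be the permutation matrix that maps $e_i$ to $e_{i+1\bmod4}$ on the cycle, exchanges the outer nodes $2j$ and $2j+1$, and fixes $A$. Let $H=\gamma H_0$, where $H_0$ is diagonal, with entries $\Gamma$ on $B$ and a small number $\Gamma'\ge0$ on $A$. Then $Q$ commutes with $W_0$, $W$ and $H$. For $\delta\in[0.24,0.26]$, let $D$ be diagonal, with entry $1-\delta$ at node $0$, entries $1/\smax$ at the outer nodes, and entries $1$ elsewhere. The mean $t$ of these entries over $B$ lies in $[3/M,5/M]$.

We look for a solution of \eqref{gt} of the form
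\begin{equation}\label{wave}
D_k=Q^kDQ^{-k},\qquad x^k=(zQ)^kx,\qquad u^k=(zQ)^ku,
\end{equation}
with $z=1+\gamma\zeta$ and $\re\zeta>0$. With $s=(zQ-I)x$, the equations are $(zQ-W)x=-Du$ and $(zQ-W)u=Hs$. The first one determines $x$, and what remains is
\begin{gather}
s=-SDu,\qquad u=UH_0s,\label{loop}\\
S=(zQ-I)(zQ-W)^{-1},\qquad U=\gamma(zQ-W)^{-1}.\nonumber
\end{gather}
On $\cC$ we have $zQ-W=\gamma(\zeta I+I-J)$. Hence $U=T$ and $S=\zeta T$ there, where, in terms of the two cluster values,
$$T=\frac1{2\zeta(\zeta+1)}\begin{bmatrix}2\zeta+1&1\\1&2\zeta+1\end{bmatrix}.$$
On $\cC^\perp$ the matrix $Q-W_0$ is invertible. Thus $S$ and $U$ extend analytically to $\gamma=0$, where $U=0$ and $S=(Q-W_0)^{-1}(Q-I)$ on $\cC^\perp$.

\emph{Step 2: a growing mode.} Let $\gamma=\Gamma'=0$. Then
\begin{equation}\label{det}
\det(I+UH_0SD)=1+\Gamma\,\frac{1+t(2\zeta+1)^2}{4\zeta(\zeta+1)^2}.
\end{equation}
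Its zeros are the roots of $\zeta^3+a_2\zeta^2+a_1\zeta+a_0$, where $a_2=2+\Gamma t$, $a_1=1+\Gamma t$ and $a_0=\Gamma(1+t)/4$. Since $\Gamma t\le M/40$ and $a_0\ge M^2/800$, we have $a_0>a_1a_2$ for large $M$. The cubic is then positive at $-a_2$, so it has a real root below $-a_2$. The other two roots have a positive sum, and there is no positive real root. They are therefore a simple conjugate pair with positive real part. Let $\zeta$ be the one in the upper half-plane. The product of the roots gives $|\zeta|^2\le a_0/a_2\le M$.

The corresponding solution of \eqref{loop} has $u=1$ on $B$ and $u=1/(2\zeta+1)$ on $A$. The cluster means of $s$ are
\begin{equation}\label{means}
s_A=-\frac{1+t}{2(\zeta+1)}\ne0,\qquad s_B=\frac{2\zeta(\zeta+1)}{\Gamma(2\zeta+1)}=O(M^{-3/2}).
\end{equation}
Here and below, estimates as $M\to\infty$ are uniform in $\delta$ and in $1/\smax\in[0,1/M]$. Since $(Q-I)Du=-\delta(e_1-e_0)$, we have $s=s_A\1$ on $A$ and $s=s_B\1+\delta v$ on $B$, where
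\begin{equation}\label{veq}
(Q-W_B)v=e_1-e_0,\qquad \1^Tv=0.
\end{equation}

\emph{Step 3: the secant ratios.} Consider the vectors on $B$ whose cycle entries sum to zero and whose outer entries have the form $(-1)^ib$. They form a subspace that contains $e_1-e_0$ and is invariant under $Q$, $W_r$ and $W_p$. On this subspace $Q$ has only the eigenvalues $-1$ and $\pm\ii$, and it commutes with $W_B\succeq0$. So $\|(Q-W_B)^{-1}\|\le1$ there, and $v$ belongs to the subspace. The vector
$$v^\circ=\tfrac1{10}(11,-3,-1,-7,0,\ldots,0)^T$$
satisfies $W_rv^\circ=\frac1{10}(3,1,-3,-1,0,\ldots,0)^T$, and hence $(Q-W_r)v^\circ=e_1-e_0$. It follows that $\|v-v^\circ\|=O(\varepsilon)$. At an even outer node, \eqref{veq} reads
$$\Big(2-\frac{4\varepsilon}M\Big)b=-\frac{2\varepsilon}M(v_0+v_2).$$
Thus $b=-M^{-5/4}(1+O(\varepsilon))$, and $s_B=o(|b|)$ by \eqref{means}. In particular, all $s_i$ are nonzero for large $M$. Define
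$$r_i=\re\frac{((I-W)s)_i}{s_i}.$$
We have $r_i=0$ on $A$. At an outer node, \eqref{veq} gives $(W_Bv)_i=-v_i$. Therefore, as $M\to\infty$,
$$(r_0,r_1,r_2,r_3)\to\Big(\frac8{11},\,\frac43,\,-2,\,\frac67\Big),\qquad r_i\to2\ \mbox{ at the outer nodes}.$$
Note that $8/11<0.74$ and $1/0.76<4/3<1/0.74$, and that $h_i=0$ at $\gamma=0$. We can thus fix $M$ so that
\begin{equation}\label{strict}
\begin{array}{ll}
h_i+r_i<1&\mbox{on $A$ and at nodes $2,3$},\\
h_0+r_0/(1-\delta)<1,&\\
r_i>1&\mbox{at the outer nodes},\\
h_1+r_1>1/(1-\delta)&\mbox{if }\delta=0.24,\\
h_1+r_1<1/(1-\delta)&\mbox{if }\delta=0.26.
\end{array}
\end{equation}

\emph{Step 4: positive $\gamma$.} The zero $\zeta$ of \eqref{det} is simple, so the kernel of $I+UH_0SD$ is one-dimensional. Normalize $u$ to have mean one on $B$. By the implicit function theorem, $\zeta$, $u$ and $s$ extend to solutions of \eqref{loop} that are continuous in $(\gamma,\Gamma',\delta,1/\smax)$ near the compact set
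$$\{0\}\times\{0\}\times[0.24,0.26]\times[0,1/M].$$
Fix $\gamma_0\in(0,1)$ and $\Gamma'\in(0,\Gamma)$ so small that $\re\zeta>0$, $s_i\ne0$ and \eqref{strict} remain valid for all $\gamma<\gamma_0$. Put $\kappa=\Gamma/\Gamma'$. Given $\gamma$ and $\smax$, the intermediate value theorem provides $\delta$ with $h_1+r_1=1/(1-\delta)$.

Start DSG from $x^0=x$, with the coefficients $\sigma_i^0=1/D_{ii}$ and the costs \eqref{quad}. This is legitimate, since multiplying $(zQ-W)u=Hs$ by $\1^T$ gives $\1^Tu=\1^THx$. Rule \eqref{rule} yields $\sigma_i^1=\mathcal P\{h_i+\sigma_i^0r_i\}$. By \eqref{strict} and the choice of $\delta$, this equals $1/(1-\delta)$ at node $1$, $\smax$ at the outer nodes, and $1$ elsewhere. In other words, $D_1=QDQ^{-1}$. The rule is unchanged when $s$ is multiplied by $z$, and it commutes with the permutation $Q$. By induction, DSG generates \eqref{wave} for all $k$. Since $x\ne0$ and $|z|>1$, it diverges. $\Box$

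\medskip
For $W\succeq0$ we have $\alpha^*\ge\gamma/(2L)$. Corollary~\ref{cordsg} and Theorem~\ref{spectral} therefore show that, over such matrices, the largest value below which every $1/\smin$ is safe for rule \eqref{rule} has order exactly $\gamma/L$ as $\gamma\to0$, once $L/\mu$ and $\smax/\smin$ exceed absolute constants.

\section{Conclusion}

R-linear convergence of DSG needs only one condition on the safeguards, $1/\smin<\alpha^*$, with $\alpha^*$ given by \eqref{threshold}. The ratio of the safeguards is unrestricted, the local costs need only be convex if their sum is strongly convex, and the rate depends on the average step-size. The threshold is exact for gradient tracking with arbitrary local step-size matrices. It is also the exact threshold for DSG with unrestricted $\smax$ whenever $\alpha^*=(1+\lambda_n)^2/(2L)$, in particular on every network with $(1+\lambda_2)^2+(1+\lambda_n)^2\le4$.

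In the remaining regime we have not found the best constant for scalar step-sizes. Over all condition numbers, it lies between $\alpha^\circ$ and $4\alpha^\circ$. For the spectral rule \eqref{rule}, our examples determine it only up to an absolute factor. They use particular initial data, so they do not exclude that larger safeguards work on typical problems, as observed in \cite{dsg}.

\begin{thebibliography}{99}

\bibitem{acs} Alghunaim, S.A., Cai, H., Sayed, A.H., On the spectral dependence of decentralized stochastic gradient tracking, arXiv:2611.07958, 2026.

\bibitem{bb} Barzilai, J., Borwein, J.M., Two-point step size gradient methods, IMA Journal of Numerical Analysis, 8 (1988), 141--148.

\bibitem{gao} Gao, J., Liu, X., Dai, Y.-H., Huang, Y., Yang, P., Geometric convergence for distributed optimization with Barzilai--Borwein step sizes, arXiv:1907.07852, 2019.

\bibitem{adgt} Ghaderyan, D., Werner, S., AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes, arXiv:2504.15196, 2025.

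\bibitem{hu} Hu, J., Chen, X., Zheng, L., Zhang, L., Li, H., The Barzilai--Borwein method for distributed optimization over unbalanced directed networks, arXiv:2305.11469, 2023.

\bibitem{dsg} Jakoveti\'c, D., Kreji\'c, N., Krklec Jerinki\'c, N., Exact spectral-like gradient method for distributed optimization, arXiv:1901.05682, January 2019 (the version cited here); Computational Optimization and Applications, 74 (2019), 703--728.

\bibitem{koloskova} Koloskova, A., Lin, T., Stich, S.U., An improved analysis of gradient tracking for decentralized machine learning, Advances in Neural Information Processing Systems, 34 (2021).

\bibitem{lrp} Lessard, L., Recht, B., Packard, A., Analysis and design of optimization algorithms via integral quadratic constraints, SIAM Journal on Optimization, 26 (2016), 57--95.

\bibitem{mjk} Malaspina, G., Jakoveti\'c, D., Kreji\'c, N., Linear convergence rate analysis of a class of exact first-order distributed methods for weight-balanced time-varying networks and uncoordinated step sizes, Optimization Letters (2023), doi:10.1007/s11590-023-02011-x; arXiv:2007.08837.

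\bibitem{diging} Nedi\'c, A., Olshevsky, A., Shi, W., Achieving geometric convergence for distributed optimization over time-varying graphs, SIAM Journal on Optimization, 27 (2017), 2597--2633.

\bibitem{nosu} Nedi\'c, A., Olshevsky, A., Shi, W., Uribe, C.A., Geometrically convergent distributed optimization with uncoordinated step-sizes, arXiv:1609.05877, 2016.

\bibitem{nesterov} Nesterov, Y., Introductory Lectures on Convex Optimization, Kluwer, 2004.

\bibitem{harnessing} Qu, G., Li, N., Harnessing smoothness to accelerate distributed optimization, IEEE Transactions on Control of Network Systems, 5 (2018), 1245--1260.

\bibitem{tian} Tian, Q., Chai, L., Xu, J., Exact worst-case convergence rates of distributed gradient tracking methods, arXiv:2607.23601, 2026.

\bibitem{willems} Willems, J.C., Dissipative dynamical systems, Part I: General theory, Archive for Rational Mechanics and Analysis, 45 (1972), 321--351.

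\bibitem{xinkhan} Xin, R., Khan, U.A., Distributed heavy-ball: A generalization and acceleration of first-order methods with gradient tracking, arXiv:1808.02942, 2018.

\bibitem{xu} Xu, J., Zhu, S., Soh, Y.C., Xie, L., Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes, 54th IEEE Conference on Decision and Control, 2015, 2055--2060.

\bibitem{zf} Zames, G., Falb, P.L., Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM Journal on Control, 6 (1968), 89--108.

\bibitem{zhang} Zhang, J., Liu, H., So, A.M.-C., Ling, Q., Variance-reduced stochastic quasi-Newton methods for decentralized learning: Part I, arXiv:2201.07699, 2022.

\end{thebibliography}
\end{document}
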